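# PERMANENT LOCK-IN: A DEPTH THRESHOLD IN ON-POLICY LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An on-policy learner that is offered a safe fallback may stop attempting a task before it has learned the task. In tabular models, this selection–development lock-in is an exponentially long but finite delay. We prove that depth makes it permanent. Consider a ReLU network with at least two hidden layers, of any widths, that chooses among $k$ answers and a fallback worth more than roughly $k^{-1/2}$. All layers are trained by policy gradient or, for fallback reward $1/2$, by GRPO. On every balanced task with normalized, linearly independent contexts, and from **every** sufficiently small initialization, the accuracy of attempted answers stays near chance on each context for all time. Once training leaves the origin, attempts become so rare that their total exposure is finite. For initializations satisfying a simple activity condition, the conclusion also holds with high probability for the sampled algorithms with small, polynomially decaying steps. The depth threshold cannot be lowered: on a canonical task, the time to beat the fallback is bounded at depth one, exponential at depth two, and infinite from depth three on.

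## 1 INTRODUCTION

Reward-based training often gives partial credit for abstaining. A model that cannot yet answer will prefer to abstain, and an on-policy learner then collects fewer of the attempts from which it could improve. This trap has been reported in language-model training (Gao et al., 2026; Arora et al., 2026). Does the learner eventually recover?

Anonymous (2027) named the mechanism *selection–development lock-in* and solved a model with two independent logits, in which recovery always occurs but takes exponential time. For shared parameters, that paper gives a classification conditional on assumed scaling laws. It also trains a network with two hidden ReLU layers on ten answers and a fallback, and the weakest initializations are still losing support when the runs end. Its theory cannot decide whether such a network must recover, because it assumes that competence reaches a fixed endpoint.

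We show that a deep network need not recover. Near zero, the weights that distinguish contexts are small in every layer, so their gradient is a product of small factors. The weights that favor the fallback grow first, and their growth makes each further attempt more effective at suppressing later attempts. With three or more layers, the remaining exposure is finite, and it runs out before the other weights have grown.

We make three contributions. (1) We prove permanent lock-in for finite-width ReLU networks of every depth $L\ge3$, uniformly over a ball of initializations and without hypotheses on the trajectory (Theorem 1). (2) We extend the result to sampled updates over an infinite horizon (Theorem 2). (3) We show on a canonical task that reducing the depth, or removing the fallback, restores learning (Propositions 1 and 4).

## 2 RELATED WORK

**Delayed recovery.** Exact tabular softmax policy gradient converges globally under standard assumptions (Agarwal et al., 2021), although it can take exponential time (Li et al., 2023). Huang et al. (2026) obtain an exponential delay even with good initial coverage. Global guarantees also exist for infinitely wide networks with one hidden layer (Agazzi & Lu, 2021).

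**Permanent failure with fixed features.** Shang et al. (2026) show that negatively correlated features can prevent a policy from reaching the best output. He et al. (2026) give sharp conditions for losing prompts under a shared linear readout, and note that their results do not cover representation training. Che et al. (2026) analyze abstention collapse for a four-parameter gate over a frozen model whose accuracy cannot change. Here the representation and the answers are both trained, and all contexts are positively correlated. We know of no earlier proof that such a learner fails from every small initialization.

**Small initialization.** Several ingredients come from supervised learning. Depth strengthens incremental, low-rank learning in linear models (Gissin et al., 2020; Li et al., 2021), and our canonical construction uses that mechanism. Early alignment is studied by Min et al. (2023) and Chistikov et al. (2023) for shallow ReLU networks with correlated inputs, and by Kumar & Haupt (2024) and Bantzis et al. (2025) for deep networks. We use the balance laws of Arora et al. (2018) and Du et al. (2018). The decay rate in Theorem 1 is the one Lyu & Li (2020) found for the loss of a homogeneous classifier that already separates its data. The new step is to control a ReLU network for all time while its weights diverge along a *suboptimal* direction.

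## 3 PROBLEM FORMULATION

### 3.1 Task, access, and competence

There are $n$ contexts $x_i$ with labels $y_i\in\{1,\dots,k\}$, and $\mathbb E$ denotes the average over contexts. A correct answer earns $1$, a wrong answer earns $0$, and the fallback action $0$ earns $b$. We write $|\cdot|$ for Euclidean and Frobenius norms.

**Assumption 1.** *Each label occurs $n/k$ times. The contexts are $x_i=u_0+z_i$, where $|u_0|=1$, $z_i\perp u_0$, $\mathbb Ez=0$, and $\rho=\max_i|z_i|<1$. The fallback reward satisfies*
$$\frac{1+\sqrt{k+1}}{k}<b<1.$$

Any finite set of inputs takes this form after centering, rescaling, and appending a constant coordinate. The values $k=10$, $b=1/2$ used by Anonymous (2027) satisfy the inequality.

The parameters are $\theta=(W_1,\dots,W_L)$, and the policy is
$$h_0=x,\qquad h_l=[W_lh_{l-1}]_+\ \ (l<L),\qquad f=W_Lh_{L-1},\qquad \pi=\operatorname{softmax}f .$$
The *access* at $x_i$ is $p_i=1-\pi_0(x_i)$, and the *competence* is $q_i=\pi_{y_i}(x_i)/p_i$. The expected reward is $J=b+\mathbb E[p(q-b)]$. If the contexts are linearly independent and all widths are at least $k$, then $\sup_\theta J=1$.

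The logit direction favoring the fallback is $u=(k,-1,\dots,-1)/\sqrt{k(k+1)}$. Let $P$ project onto the answer contrasts $\mathcal B=\{v:v_0=0,\ \sum_av_a=0\}$, and put
$$c_y=Pe_y,\qquad \gamma=\sqrt{\frac{k+1}{k}},\qquad \kappa=\frac{\sqrt{k(k+1)}}{kb-1}.$$
The lower bound on $b$ is equivalent to $0<\kappa<\sqrt k$.

### 3.2 Learners and permanent lock-in

Each update draws a uniform context and $G\ge2$ on-policy actions. It moves along $G^{-1}\sum_j\hat A_j\nabla_\theta\log\pi_{a_j}$. We treat two learners:

- **Policy gradient** uses $\hat A_j=r_j-\bar r$.
- **GRPO** (Shao et al., 2024) divides this by the group's population standard deviation, with no update if that is zero. For GRPO we take $b=1/2$.

Let $g=g(f,y)$ be the expected update direction in logit space. The mean dynamics are
$$\dot W_l=\mathbb E\big[B_l^\top g\,h_{l-1}^\top\big],\qquad B_L=I,\quad B_l=B_{l+1}W_{l+1}D_l. \tag{1}$$
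The diagonal gate $D_l(x)$ has entry $1$ at a positive preactivation, $0$ at a negative one, and any value in $[0,1]$ at zero. Let $\mathcal V(\theta)$ be the convex hull of the resulting velocities. A *trajectory* is any locally absolutely continuous solution of $\dot\theta\in\mathcal V(\theta)$.

The entries of $g$ sum to zero. The component of $W_L$ along the all-ones logit vector is therefore constant and affects nothing, and we set it to zero.

**Definition 1 (Permanent lock-in).** *A trajectory is $\Delta$-locked if $|q_i(t)-1/k|\le\Delta$ for every context $i$ and every $t\ge0$.*

For $\Delta<b-1/k$, a locked trajectory never earns as much as the fallback.

We also name two kinds of initialization. Put $N(\theta)=\mathbb E[g(0,y)\cdot f(x)]$.

- An initialization is *live* if $N\ge0$ and $h_{L-1}(x_i)\ne0$ for some $i$. The first condition holds for a zero output layer, and with probability at least $1/2$ for a sign-symmetric random one.
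- It is *positive* if all entries of the vectors $W_1x_i$ and of $W_2,\dots,W_{L-1}$ are positive, and each column of $W_L$ is a nonnegative combination of the vectors $u+\kappa c_y$. These initializations form a cone with nonempty interior.

### 3.3 A canonical construction

Take $n=k$, $x_y=u_0+c_y$, and hidden widths $k$. Identify $\mathcal B$ with the zero-sum vectors in each hidden layer. Let $u_l=k^{-1/2}(1,\dots,1)$ for hidden layers and $u_L=u$. Consider
$$W_l=R\,u_lu_{l-1}^\top+S\,P,\qquad R(0)=S(0)=\delta .$$
While $R\ge S>0$, all units are active and $f(x_y)=R^Lu+S^Lc_y$. Thus $R$ carries selection and $S$ carries development. Writing $g=Zu+Yc_y$, Eq. (1) becomes
$$\dot R=ZR^{L-1},\qquad \dot S=\frac Yk S^{L-1},\qquad\text{so}\qquad \frac{dS}{S^{L-1}}=\frac{Y}{kZ}\,\frac{dR}{R^{L-1}}. \tag{2}$$

**Proposition 1 (Depth threshold).** *For policy gradient in this construction, let $T=\inf\{t:J(t)>b\}$. As $\delta\to0$,*
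$$\boxed{\;L=1:\ T=O(1),\qquad L=2:\ T=\exp\big(\delta^{-\Theta(1)}\big),\qquad L\ge3:\ T=\infty.\;}$$

Near chance, the ratio $Y/(kZ)$ is bounded away from zero and stays below $2/3$. The integral of $R^{1-L}$ diverges only for $L\le2$. For $L\ge3$, Eq. (2) lets $S$ grow by at most a constant factor. Appendix B gives the details.

## 4 THEORETICAL ANALYSIS

The construction uses special data and special weights, and never crosses a ReLU kink. The main theorem removes all three restrictions.

**Theorem 1 (Permanent lock-in).** *Fix a task satisfying Assumption 1, a depth $L\ge3$, any widths, any $G\ge2$, and either learner. For every $\Delta>0$ there is $\delta>0$ such that the following holds for every trajectory with $|\theta(0)|\le\delta$, provided that the contexts are linearly independent or $\theta(0)$ is positive.*

*(a) The trajectory is $\Delta$-locked.*

*(b) Either all logits remain within $\Delta$ of zero forever, or, for every $i$, as $t\to\infty$,*
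$$\boxed{\;p_i(t)=\Theta\!\left(\frac1{t(\log t)^{2-2/L}}\right),\qquad\int_0^\infty p_i(t)\,dt<\infty,\qquad J(t)\to b.\;} \tag{3}$$
*Eq. (3) holds whenever $\theta(0)$ is live.*

The first alternative in (b) cannot be dropped, since a network with a dead layer need not move.

The proof concerns the set $\mathcal M$ of *abstaining networks*:
$$W_l=R\,u_lu_{l-1}^\top,\qquad R>0,\quad u_L=u,\quad u_1,\dots,u_{L-1}\text{ nonnegative unit vectors}.$$
We call $R$ the scale. Such a network outputs $R^Lu$ on every context. Selection brings the weights close to $\mathcal M$, and starvation keeps them there.

### 4.1 Selection: every exit from the origin leads to abstention

**Proposition 2 (Entry).** *Let $L\ge3$ and $R_1,\nu,\Delta>0$. For sufficiently small $\delta$, every trajectory with $|\theta(0)|\le\delta$ has one of two behaviors.*

1. *All logits remain within $\Delta$ of zero forever.*
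2. *At a finite time $t_*$, the trajectory is within $\nu$ of a point of $\mathcal M$ of scale $R_1$. Until then, all logits are within $\Delta$ of $\{su:0\le s\le R_1^L\}$.*

*For a live $\theta(0)$ the second behavior occurs, with $t_*$ bounded uniformly over trajectories from $\theta(0)$.*

Assumption 1 makes all inputs pairwise positively correlated, and does the same for the initial logit updates. These two facts force any trajectory issuing from the origin to be a linear network with nonnegative hidden weights. A Perron–Frobenius argument then identifies its direction. Appendix D contains the proof, which does not use linear independence.

### 4.2 Starvation: the distance to abstention stays bounded

Put $R=|\theta|/\sqrt L$ and $s=\mathbb E[u\cdot f]$. The next statement allows a perturbation $\zeta$, which will absorb sampling noise.

**Proposition 3 (Trap).** *For $L\ge3$ there are $R_1,C,\nu_0>0$ such that the following holds for $0<\nu\le\nu_0$. Let $\theta(t_*)$ be within $\nu$ of a point of $\mathcal M$ of scale $R_1$. On an interval $[t_*,T)$, suppose that*
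$$\dot\theta\in\mathcal V(\theta+\zeta),\qquad|\zeta|\le\nu^2R^{-L-1},$$
*and that at each time $u\cdot f(x_i)$ is a linear function of $x_i$. Then throughout the interval,*
$$\operatorname{dist}(\theta,\mathcal M)\le C\nu,\qquad |f(x_i)-su|\le C\nu,$$
$$p_iR^{2L-2}\asymp\frac1{1+t-t_*},\qquad R^L\asymp\log(2+t-t_*). \tag{4}$$

Here $\asymp$ denotes two-sided bounds with positive constants. The distance bound must be absolute. Convergence in direction would not suffice, because a relative error in the weights is multiplied by $R^L$ in the logits.

Appendix E closes a loop of three estimates. Bounded distance to $\mathcal M$ bounds the part of the logits that depends jointly on context and answer. The other deviations obey a stable linearized system, so the forces they exert are $O(\nu R^{-2})$. These forces are integrable in $R$, which keeps the distance bounded.

**Proof of Theorem 1.** Take $R_1$ from Proposition 3 and a small $\nu$. Apply Proposition 2 with a small tolerance. In its first case there is nothing left to prove.

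In the second case, suppose the contexts are linearly independent. Every function on them is then linear, so Proposition 3 applies with $\zeta=0$. All logits stay close to the ray through $u$, where $q_i=1/k$. This proves (a). Eq. (4) gives global existence and Eq. (3), and the integral converges because $2-2/L>1$.

For a positive initialization, Appendix E.3 shows that the network remains linear on the data, so the same argument applies. □

### 4.3 Sampled updates

**Theorem 2 (Sampled lock-in).** *In the setting of Theorem 1 with linearly independent contexts, $\delta$ can be chosen so that the following also holds. Fix a live $\theta_0$ with $|\theta_0|\le\delta$, and fix $a\in(0,1]$. Run the sampled learner with steps $\eta_j=\eta(j+1)^{-a}$. With probability $1-O(\sqrt\eta)$ as $\eta\to0$, every context satisfies*
$$\sup_j|q_i(\theta_j)-1/k|\le\Delta,\qquad p_i(\theta_j)\to0,\qquad\sum_j\eta_j\,p_i(\theta_j)<\infty .$$

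The future noise decays polynomially in $j$, whereas the trap requires only polylogarithmic decay (Appendix F).

## 5 CONTROLS

In place of experiments, we give exact controls on the canonical task. Proposition 1 varies the depth. The next result keeps the deep network and its initialization but removes the fallback from the softmax.

**Proposition 4 (Forced access).** *Without the fallback, for $L\ge3$, the canonical initialization has a policy-gradient trajectory that reaches any fixed competence below one in time $O(\delta^{2-L})$.*

Table 1: **Time for competence to exceed $b$ on the canonical task.**

| Depth | Fallback | Time |
|---|---|---|
| $L=1$ | offered | $O(1)$ |
| $L=2$ | offered | $\exp(\delta^{-\Theta(1)})$ |
| $L\ge3$ | offered | infinite |
| $L\ge3$ | removed | $O(\delta^{2-L})$ |

## 6 CONCLUSION

For deep ReLU policies started from small weights, selection–development lock-in can outlast every training budget. The learner converges to abstention on linearly separable tasks with exact rewards, while its competence stays near chance.

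**Limitations and future work.** The radius $\delta$ comes from a compactness argument and is not explicit. Biases enter only through the first layer, and linearly dependent data require a positive initialization. We do not treat warm starts, Adam, regularization, or sampled training with constant steps. The theorems therefore do not decide the fate of the particular MNIST runs of Anonymous (2027). The results for $L\le2$ and for forced access concern the canonical task only.

## REFERENCES

Agarwal, Kakade, Lee, and Mahajan. On the theory of policy gradient methods. *JMLR*, 2021.

Agazzi and Lu. Global optimality of softmax policy gradient with single hidden layer neural networks in the mean-field regime. *ICLR*, 2021.

Anonymous. Selection–development lock-in: Access starvation in on-policy learning. Submission to *ICLR*, 2027.

D. Arora et al. Training language models to fail gracefully. arXiv:2610.20401, 2026.

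S. Arora, Cohen, and Hazan. On the optimization of deep networks: Implicit acceleration by overparameterization. *ICML*, 2018.

Aubin and Cellina. *Differential Inclusions*. Springer, 1984.

Bantzis, Simon, and Jacot. Saddle-to-saddle dynamics in deep ReLU networks. arXiv:2505.21722, 2025.

Bolte and Pauwels. Conservative set valued fields, automatic differentiation, stochastic gradient methods and deep learning. *Mathematical Programming*, 2021. arXiv:1909.10300.

Che, Yuan, Zhao, and Yu. Abstention as an action can kill both the reward gradient and the KL anchor. arXiv:2608.00301, 2026.

Chistikov, Englert, and Lazić. Learning a neuron by a shallow ReLU network. arXiv:2306.06479, 2023.

Du, Hu, and Lee. Algorithmic regularization in learning deep homogeneous models. *NeurIPS*, 2018.

Gao et al. KARL: Mitigating hallucinations in LLMs via knowledge-boundary-aware reinforcement learning. arXiv:2604.22779, 2026.

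Gissin, Shalev-Shwartz, and Daniely. The implicit bias of depth. *ICLR*, 2020.

He, Li, Li, and Jiang. Solvable yet lost: A sharp theory of learning from binary rewards. arXiv:2612.42525, 2026.

Huang, Jiang, Kakade, Malladi, Krishnamurthy, and Foster. A theory of policy optimization in post-training. arXiv:2611.14467, 2026.

Kumar and Haupt. Early directional convergence in deep homogeneous neural networks for small initializations. arXiv:2403.08121, 2024.

G. Li, Wei, Chi, and Chen. Softmax policy gradient methods can take exponential time to converge. *Mathematical Programming*, 2023.

Z. Li, Luo, and Lyu. Towards resolving the implicit bias of gradient descent for matrix factorization. *ICLR*, 2021.

Lyu and Li. Gradient descent maximizes the margin of homogeneous neural networks. *ICLR*, 2020.

Min, Mallada, and Vidal. Early neuron alignment in two-layer ReLU networks with small initialization. arXiv:2307.12851, 2023.

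Shang, Strauss, Wei, Arora, and Razin. When errors can be beneficial. arXiv:2604.25872, 2026.

Shao et al. DeepSeekMath. arXiv:2402.03300, 2024.

## A THE UPDATE FIELD

Unless stated otherwise, constants depend only on the task, architecture, and learner. Differential relations hold almost everywhere.

### A.1 Expected logit updates

**Lemma 1.** *For either learner, $g$ is a polynomial in $\pi$ with the following properties.*

*(a) For $s\ge0$, $g(su,y)=Z_0(s)\big(u+\kappa(s)c_y\big)$, where $Z_0(s)>0$ and $0<\kappa(s)\le\kappa$.*

*(b) For some $c_*>0$, each answer $a$ has $g_a=\pi_a\big(c_*(r_a-b)+O(p)\big)$.*

*Proof.* Advantages sum to zero within a group. Hence $g_a=\pi_aA_a$, where $A_a$ is the mean of $\hat A_1$ given $a_1=a$. With probability $1-O(p)$ all other actions are the fallback. This gives (b), with $c_*=1-1/G$ for policy gradient and $c_*=2\sqrt{G-1}$ for GRPO.

At logits $su$, let $A_+,A_0,A_-$ be the values for the correct answer, the fallback, and a wrong answer. Suppose that
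$$A_+>A_-,\qquad b':=\frac{A_0-A_-}{A_+-A_-}\ge b. \tag{5}$$
Since $\sum_a\pi_aA_a=0$, we obtain
$$u\cdot g=\gamma g_0=\gamma(A_+-A_-)\,p(1-p)(b'-1/k),\qquad Pg=(A_+-A_-)\frac pk\,c_y.$$
Thus $\kappa(s)=1/[\gamma(1-p)(kb'-1)]$. This is at most $\kappa$ because $1-p\ge1/(k+1)$.

For policy gradient, (5) holds with $b'=b$. For GRPO, transform the rewards affinely to $1,0,-1$. Let the other $G-1$ rewards have mean $\mu$ and population variance $v$. A reward $r$ has advantage $\sqrt{G-1}\,\Psi(r-\mu)$, where $\Psi(t)=t/\sqrt{t^2+Gv}$ and $\Psi(0)=0$. Hence $A_+>A_-$.

The function $2\Psi(-\mu)-\Psi(1-\mu)-\Psi(-1-\mu)$ is odd in $\mu$. For $\mu\le0$ and $v>0$ it equals
$$\int_0^1\big[\Psi'(|\mu|-t)-\Psi'(|\mu|+t)\big]dt\ge0,$$
and its sign at $v=0$ follows by a limit. Exchanging the counts of correct and wrong answers flips $\mu$ and preserves $v$. The composition with more wrong answers is the more likely one. Therefore $2A_0\ge A_++A_-$, which is $b'\ge1/2$. □

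Call a cone *acute* if any two nonzero elements have positive inner product. The vectors $u+\kappa'c_y$ with $0\le\kappa'\le\kappa$ have pairwise inner products at least $1-\kappa^2/k>0$. A small closed neighborhood of this set therefore generates a closed convex acute cone $K$. The cone $K_{\rm in}$ generated by the contexts is also acute, since $x_i\cdot x_j\ge1-\rho^2$.

### A.2 Calculus along trajectories

The derivative of an absolutely continuous function vanishes almost everywhere on its zero set. Along any absolutely continuous parameter curve, it follows that
$$\dot f=\sum_lB_l\dot W_lh_{l-1}\quad\text{for every choice of gates}. \tag{6}$$
The identity $D_lW_lh_{l-1}=h_l$ gives Euler's relation $B_lW_lh_{l-1}=f$. It also shows that each velocity in $\mathcal V(\theta)$ conserves the unit balances
$$|\operatorname{row}_jW_l|^2-|\operatorname{col}_jW_{l+1}|^2. \tag{7}$$

The map $\mathcal V$ is locally bounded, with closed graph and nonempty compact convex values. Consequently, trajectories exist locally. Also, any locally uniform limit of solutions of $\dot\theta\in\mathcal V(\theta+\zeta)$, with $\zeta\to0$ uniformly, is a trajectory (Aubin & Cellina, 1984).

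Our velocity estimates are preserved by convex combinations, so we check them for one choice of gates at a time.

## B THE CANONICAL TASK

**Proof of Proposition 1.** Absorb the factor $1-1/G$ into time. Then
$$Z=\gamma p(1-p)(b-q),\qquad Y=p\Big[q(1-J)+\frac{(1-q)J}{k-1}\Big].$$
Competence is an increasing function of $S$ and equals $b$ at a constant $S_m$. Before then, $R$ and $S$ increase and $Y\asymp p\asymp e^{-\gamma R^L}$. The ratio $\vartheta=Y/(kZ)$ is bounded below by a positive constant. At $S=0$, Lemma 1 gives $\vartheta<k^{-1/2}\le1/2$. The displayed formulas then give $S_*>0$ such that $\vartheta\le2/3$ for all $R\ge0$ and $S\le S_*$.

For $L=1$ there are no gates. Eq. (2) keeps $R$ bounded until $S=S_m$, so this takes bounded time.

For $L=2$, Eq. (2) reads $d\log S=\vartheta\,d\log R$. When $S$ reaches $S_*$, we have $R\ge c\delta^{-1/2}>S_m$. Thus $R\ge S$ until $S=S_m$, and $R\le\delta^{-C}$ throughout. The bounds $\dot S\ge cSe^{-\gamma R^2}$ and $\dot R\le CRe^{-\gamma R^2}$ show that reaching $S_m$ takes time $\exp(\delta^{-\Theta(1)})$. At both depths $\dot S>0$ at $S_m$, so $J>b$ immediately afterward.

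For $L\ge3$, integrating Eq. (2) while $S\le S_*$ gives
$$S^{2-L}\ge\tfrac13\delta^{2-L}+\tfrac23R^{2-L}.$$
Hence $S\le\min(R,3\delta)$ forever. □

**Proof of Proposition 4.** Permute contexts, hidden units, and answers simultaneously. At an invariant parameter, averaging a velocity over these permutations gives an invariant velocity in $\mathcal V$. An invariant trajectory therefore exists.

Along it, $Pf=Mc_y$ and $g=Y(M)c_y$, where $Y$ is continuous and positive and $M=\mathbb E[c_y\cdot f]/|c_y|^2$. Thus $\dot\theta=Y|c_y|^2v$, with $v$ a convex combination of backpropagated gradients of $M$. By Appendix A.2, $\dot M=Y|c_y|^2|v|^2$ and $v\cdot\theta=LM$.

As in Lyu & Li (2020), Cauchy–Schwarz shows that $M/|\theta|^L$ is nondecreasing. Hence $\dot M\ge cY(M)M^{2-2/L}$. Integrate from $M(0)=\delta^L$. □

## C GEOMETRY NEAR AN ABSTAINING NETWORK

Suppose $W_l=R(u_lu_{l-1}^\top+U_l)$, where the $u_l$ are as in the definition of $\mathcal M$ and $|U_l|\le\varepsilon$ is small. Define
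$$\hat h_l=\frac{h_l}{R^l},\qquad \hat B_l=\frac{B_l}{R^{L-l}},\qquad w=\max_i|f(x_i)-su|,\qquad e=\varepsilon^2+\frac w{R^L}.$$
In $B_l$ we allow any gates in $[0,1]$ that equal $1$ wherever the preactivation exceeds $\varepsilon R^l$. The symbol $\lambda$ denotes a scalar $1+O(\varepsilon)$ that is independent of the context and gates. It may change between occurrences.

**Lemma 2.** *For $1\le l\le L-1$,*
$$\hat h_l=u_l+O(\varepsilon),\qquad \hat B_l=uu_l^\top+O(\varepsilon), \tag{8}$$
$$u_l\cdot\hat h_l=\lambda+O(e),\qquad \hat B_lu_l=\lambda u+O(e). \tag{9}$$
*If $L\ge3$, then any two contexts satisfy*
$$\hat h_{L-1}(x)-\hat h_{L-1}(x')=O(e),\qquad Pf(x)-Pf(x')=O\big((R\varepsilon)^L+\varepsilon w\big). \tag{10}$$

*Proof.* Rescale to $R=1$, which replaces $w$ by $w/R^L$. By induction, preactivations and activations in layer $l$ equal $u_l+O(\varepsilon)$. A gate can differ from $1$, or a preactivation can be negative, only at a coordinate where $u_l$ is $O(\varepsilon)$. Therefore
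$$D_lu_l=u_l+O(\varepsilon),\qquad u_l^\top D_lu_l=1+O(\varepsilon^2),\qquad u_l\cdot h_l=u_l\cdot W_lh_{l-1}+O(\varepsilon^2).$$
This gives (8).

Put $d_l=u_l^\top U_lu_{l-1}$. Forward and backward induction give
$$u\cdot f=u_l\cdot h_l+\sum_{j>l}d_j+O(\varepsilon^2),\qquad B_lu_l=\Big(1+\sum_{j>l}d_j\Big)u+PU_Lu_{L-1}+O(\varepsilon^2).$$
Since $u\cdot f=s+O(w)$ and $PU_Lu_{L-1}=Pf+O(\varepsilon^2)$, Eq. (9) follows.

The restriction of $W_l$ to $u_{l-1}^\perp$ has norm at most $\varepsilon$. For $l\ge2$ this gives $W_lh_{l-1}=\lambda W_lu_{l-1}+O(e)$. Taking $l=L-1$ proves the first part of (10).

For the second part, normalize each $h_l$ by $u_l\cdot h_l$. The difference between two normalized vectors is orthogonal to $u_l$, so the next matrix shrinks it by a factor $\varepsilon$. ReLU is positively homogeneous and 1-Lipschitz, and normalization is Lipschitz near $u_{l+1}$. Consequently $f/(u\cdot f)$ varies by $O(\varepsilon^L)$ across contexts. Multiply by $u\cdot f=s+O(w)$ and use $Pf=O(\varepsilon)$. □

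## D PROOF OF PROPOSITION 2

Fix a small $r>0$ such that all logits are within $\Delta$ of zero for $|\theta|\le r$. We first show that, as $\delta\to0$, the first exits from this ball approach $\mathcal M$.

### D.1 A limiting trajectory from the origin

For $v\in\mathcal V(\theta)$, let $v^0$ be the same expression with $g(f,y)$ replaced by $g(0,y)$. Then
$$|v-v^0|\le C|\theta|^L\max_i|h_{L-1}(x_i)|.$$
Multiplying the last block of $v^0$ by $u^\top$ gives $Z_0(0)\,\mathbb Eh_{L-1}^\top$. Activations are nonnegative, so $|v^0|\ge c\max_i|h_{L-1}(x_i)|$. For small $r$ we thus have $|v-v^0|\le|v^0|/2$. Eq. (6) and Euler's relation $v^0\cdot\theta=LN$ yield
$$\dot N\ge\tfrac13|v^0||\dot\theta|,\qquad\dot N\ge\tfrac12|v^0|^2\ge cN^2. \tag{11}$$

We use the following nonsmooth Kurdyka–Łojasiewicz inequality (Bolte & Pauwels, 2021, Section 4.4).

> Let $N$ be locally Lipschitz and semialgebraic. Let $\mathcal D$ be a semialgebraic conservative field for $N$: it is locally bounded, has closed graph and nonempty compact values, and obeys the chain rule along absolutely continuous curves. For each bounded set there are $c>0$ and a continuous increasing $\Phi:[0,c)\to[0,\infty)$, of class $C^1$ on $(0,c)$ with $\Phi(0)=0$, such that $\Phi'(|N(\theta)|)\,|v|\ge1$ for all $\theta$ in the set with $0<|N(\theta)|<c$ and all $v\in\mathcal D(\theta)$.

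By Eq. (6), the vectors $v^0$ form such a field. Shrink $r$ so that the inequality applies whenever $N\neq0$, and extend $\Phi$ to an odd function. By (11), a trajectory is stationary on any interval where $N=0$. Elsewhere $|\dot\theta|\le3\frac d{dt}\Phi(N)$. Hence, inside the ball,
$$|\theta(t)|\le\delta+3\Phi(N(\theta(t)))+3\Phi(C\delta^L).$$

Take any sequence of exiting trajectories with $\delta\to0$, and shift their first exit times to $0$. Their starting times tend to $-\infty$, because $|\dot\theta|\le C|\theta|$. A subsequence converges locally uniformly to a nowhere-zero trajectory on $(-\infty,0]$ with $|\theta(0)|=r$ and $|\theta|\le3\Phi(N)$. Thus $N>0$, and (11) forces $N\to0$ as $t\to-\infty$. Therefore $\theta(t)\to0$.

### D.2 The limiting trajectory is a linear network

For small $r$, every $g$ lies in $K$. Integrate Eq. (1) from $-\infty$, beginning with the last layer. The columns of $W_L$ lie in $K$, so $B_{L-1}^\top g\ge0$. Descending through the layers, $W_{L-1},\dots,W_2$ are entrywise nonnegative and the rows of $W_1$ lie in $K_{\rm in}$.

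All balances (7) vanish. A nonzero first-layer row is strictly active on every context, by acuteness. A nonzero row in a later hidden layer has a positive entry. The unit feeding that entry has a nonzero row by balance, so it is strictly active by induction. Every hidden unit is therefore strictly active on all contexts or has zero incoming and outgoing weights.

The gates can thus be dropped. With $W=W_L\cdots W_1$ and $A=\mathbb E[gx^\top]$,
$$f=Wx,\qquad\dot W_l=(W_L\cdots W_{l+1})^\top A\,(W_{l-1}\cdots W_1)^\top .$$
This flow conserves $W_{l+1}^\top W_{l+1}-W_lW_l^\top$, which must be zero. All layers have the same nonzero singular values and Frobenius norm $R$. The nonzero singular values of $W$ are their $L$-th powers.

At logits $su$, the matrix $A$ equals
$$A_s=Z_0(s)\big(uu_0^\top+\kappa(s)\,\mathbb E[c_yz^\top]\big). \tag{12}$$
The second term in parentheses annihilates $u_0$ and has range in $\mathcal B$. Its operator norm is at most $\chi=\kappa\rho/\sqrt k<1$, because $\mathbb E\beta_y^2=|\beta|^2/k$ for $\beta\in\mathcal B$. Hence $(u,u_0)$ is the simple top singular pair of $A_s$.

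### D.3 The limiting trajectory lies in $\mathcal M$

**A critical direction.** Since $f(x_i)\in K$ and the rows of $W$ lie in the span of the contexts, $N\ge c\,\mathbb E|f|\ge c'R^L$. In this subsection, regard $N$ as the polynomial $\langle A_0,W\rangle$. Put $\hat\theta=\theta/|\theta|$ and use the clock $d\varsigma=|\theta|^{L-2}dt$. Then
$$\frac{d\log|\theta|}{d\varsigma}=LN(\hat\theta)+O(|\theta|^L),\qquad\frac{dN(\hat\theta)}{d\varsigma}=|\nabla_{\rm sph}N(\hat\theta)|^2+O(|\theta|^L),$$
where $\nabla_{\rm sph}$ is the gradient on the unit sphere. Backward in time, $\varsigma\to-\infty$ and $|\theta|$ decays exponentially in $\varsigma$. The squared spherical gradient is therefore integrable. Along some sequence $t\to-\infty$, the direction $\hat\theta$ converges to a point where $\nabla N=\mu\hat\theta$ with $\mu>0$.

**The critical direction has rank one.** At that point,
$$\mu W_1^\top W_1=A_0^\top W,\qquad \mu W_LW_L^\top=A_0W^\top .$$
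Let $v$ be a right singular vector of $W_1$ with singular value $\sigma>0$. By balance, $Wv/\sigma^L$ is a left singular vector of $W_L$ with the same value. The two identities show that these vectors form a singular pair of $A_0$ with value $\mu\sigma^{2-L}$.

The matrix $W_1W_1^\top$ is entrywise nonnegative, so it has a nonnegative top eigenvector. Hence a top right singular vector $v$ of $W_1$ lies in $K_{\rm in}$, and $v\cdot u_0>0$. It follows that $v=u_0$, and that $\mu\sigma_{\max}^{2-L}$ is the top singular value of $A_0$. A second nonzero singular value of $W_1$ would give $A_0$ another singular value at least as large, which is impossible.

Put $\Pi=I-u_0u_0^\top$ and $m^2=|W_1\Pi|^2+|PW_L|^2$. We have shown that $\liminf_{t\to-\infty}m/R=0$.

**Contraction.** When $m/R$ is small, balance and $u^\top Wu_0\ge0$ give $W=R^Luu_0^\top+O(R^{L-1}m)$. Thus $A=A_s+O(R^{L-1}m)$ with $s=R^L$. By (12), $A_s\Pi=PA_s=PA_s\Pi$. The nuclear norm of $PW\Pi$ is at most $R^{L-2}m^2/2$. Therefore
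$$\tfrac12\tfrac d{dt}m^2=\langle A,W\Pi+PW\rangle\le Z_0(s)R^{L-2}\big(\chi+O(R^L)\big)m^2,$$
$$\tfrac12\tfrac d{dt}R^2=\langle A,W\rangle=Z_0(s)R^L\big(1+O(m/R)\big).$$
For small $r$, the ratio $m/R$ cannot increase once it is below a fixed threshold. Hence $m\equiv0$. Balance and positivity now give $\theta(0)\in\mathcal M$. Since the exiting sequence was arbitrary, first exits approach $\mathcal M$ uniformly as $\delta\to0$.

### D.4 Transport to scale $R_1$

On $\mathcal M$, Lemma 1 and $\mathbb Ez=\mathbb Ec_y=0$ show that the velocity is radial, with $\dot R=Z_0(R^L)R^{L-1}>0$. A radial solution $\theta^*$ therefore travels from norm $r$ to scale $R_1$ in a fixed finite time.

Near it, Eq. (8) and smoothness of $g$ give $|v-\dot\theta^*|\le C|\theta-\theta^*|$ for every $v\in\mathcal V(\theta)$. The constant is uniform over the vectors $u_l$. Grönwall's inequality proves the second behavior for every exiting trajectory when $\delta$ is small.

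For a live initialization, $|v^0|$ is bounded below during a short initial interval, uniformly over trajectories. Thus $N$ reaches a fixed positive level. Eq. (11) then forces an exit within a bounded time. □

## E PROOF OF PROPOSITION 3

We first choose $R_1$ large and then $\nu$ small. Work on a maximal interval where
$$\operatorname{dist}(\theta,\mathcal M)\le\sqrt\nu,\qquad w\le\sqrt\nu,\qquad R\ge R_1/2. \tag{13}$$
Lemma 2 applies with $\varepsilon=C\sqrt\nu/R$. We will show that $R$ increases and that the first two quantities are $O(\nu)$. By continuity, (13) then never fails.

### E.1 The logits are stable

Decompose
$$\xi_i:=f(x_i)-su=(\alpha\cdot z_i)\,u+\beta+I_i,\qquad\beta=\mathbb EPf,\quad I_i=Pf(x_i)-\beta .$$
The vector $\alpha\in\operatorname{span}\{z_i\}$ exists by the linearity hypothesis, and is unique. Put
$$\psi=e^{-\gamma s},\qquad Z=\mathbb E[u\cdot g],\qquad\hat g=g/Z,\qquad F=(F_1,F_2)=\big(\mathbb E[(u\cdot\hat g)z],\ \mathbb EP\hat g\big).$$
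Since $s=R^L(1+O(\varepsilon))$, we have $\psi=O(R^{-L})$.

**Linearization.** By Lemma 1(b), $g/\psi$ extends smoothly to a neighborhood of $(\psi,\xi)=(0,0)$. At $\psi=0$, its answer coordinates are
$$c_*(r_a-b)\exp\big(-\gamma\,\alpha\cdot z_i+\beta_a+I_{i,a}\big).$$
Also $u\cdot g=-\gamma\sum_{a\ge1}g_a$. Hence $Z\asymp\psi\asymp p_i$, and $\hat g$ and $F$ are smooth functions of $(\psi,\xi)$. Lemma 1(a) gives $F(\psi,0)=0$ and
$$\hat g=u+\kappa(s)c_y+O(w). \tag{14}$$

Let $\Lambda=kb-1>1$. At $\psi=0$ and $I=0$, to first order,
$$u\cdot\hat g=1-\gamma\,\alpha\cdot z-\frac{\beta_y}{\Lambda},\qquad F_2=-\frac\beta{\gamma k}-\frac{\mathbb E[(\alpha\cdot z)c_y]}\Lambda .$$
Thus $\partial_{(\alpha,\beta)}F(0,0)=-H$, where $H$ is the Hessian of
$$\frac12\,\mathbb E\Big[\gamma(\alpha\cdot z)^2+\frac2\Lambda(\alpha\cdot z)\beta_y+\frac1\gamma\beta_y^2\Big].$$
This form is positive definite because $\Lambda>1$. Taylor's theorem gives $F=-H(\alpha,\beta)+O(|I|+w^2+\psi w)$. By (10), $|I|=O(\nu+\varepsilon w)$. Absorbing the small multiples of $w$ yields
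$$w\le C(|F|+\nu). \tag{15}$$

**Evolution.** Let a prime denote differentiation in the clock $ZR^{L-1}dt$. Replacing $\theta+\zeta$ by $\theta$ changes the logits by $O(R^{L-1}|\zeta|)=O(\varepsilon^2)$. Keeping the gates of $\theta+\zeta$, which Lemma 2 allows, we obtain
$$W_l'=\mathbb E\big[\hat B_l^\top\hat g\,\hat h_{l-1}^\top\big]+O(\varepsilon^2),\qquad R'=1+O(\varepsilon). \tag{16}$$
For hidden layers, (8) and (9) give
$$\hat h_l(x)\cdot\hat h_l(x')=\lambda+O(e),\qquad \hat B_l(x)\hat B_l(x')^\top=\lambda uu^\top+O(e).$$
Insert these into Eq. (6), together with $x\cdot x'=1+z\cdot z'$ and $B_L=I$. In the clock $d\tau=ZR^{2L-2}dt$,
$$\frac{ds}{d\tau}=L+O(\varepsilon),\qquad\frac{d\alpha}{d\tau}=\lambda F_1+O(e),\qquad\frac{d\beta}{d\tau}=\lambda F_2+O(e),\qquad\frac{dI}{d\tau}=O(e).$$
Here we used $e=O(\varepsilon)$, which follows from (8).

We have $\partial_{(\alpha,\beta)}F=-H+O(w+\psi)$, $\partial_\psi F=O(w)$, and $\psi w=O(e)$. The chain rule therefore gives $d|F|/d\tau\le-c|F|+Ce$. Using (15) and $d\log R/d\tau=O(R^{-L})$,
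$$\frac d{d\tau}\big(R^2|F|\big)\le\big(-c+CR^{-L}\big)R^2|F|+C\nu .$$

No constant so far depends on $R_1$. Fix $R_1$ large enough that the bracket is below $-c/2$, and let later constants depend on it. Initially $|F|=O(\nu)$, so
$$w=O(\nu),\qquad |F|+e=O(\nu R^{-2}). \tag{17}$$
Finally, $\dot s\asymp e^{-\gamma s}s^{2-2/L}$ integrates to $1+t-t_*\asymp e^{\gamma s}s^{2/L-2}$. This gives Eq. (4).

### E.2 The weights remain close to $\mathcal M$

Since $R'\asymp1$, a quantity whose derivative is at most $C\nu R^{-2}$ increases by $O(\nu)$ in total. We use this repeatedly.

**Step 1: the output layer.** By (10), (16), and (17),
$$PW_L'=F_2\,\mathbb E\hat h_{L-1}^\top+O(e)=O(\nu R^{-2}).$$
Hence $PW_L=O(\nu)$. This step fails at depth two, where the last hidden layer varies across contexts at first order.

**Step 2: the middle layers.** For $2\le l\le L-1$, separate the top singular component:
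$$W_l=\sigma_l\,\hat u_l\check u_{l-1}^\top+T_l,\qquad\hat u_l=u_l+O(\varepsilon),\quad\check u_{l-1}=u_{l-1}+O(\varepsilon).$$
The top singular value is simple, so these objects are absolutely continuous and $\frac12(|T_l|^2)'=\langle T_l,W_l'\rangle$. By (8), the part of $\hat B_l^\top\hat g$ orthogonal to $\hat u_l$ is $O(\varepsilon)$. So is the part of $\hat h_{l-1}$ orthogonal to $\check u_{l-1}$. Thus $|T_l|'=O(\varepsilon^2)$ and $T_l=O(\nu)$.

**Step 3: outgoing weights.** Set $\hat u_L=u$ and $o_l=W_{l+1}^\top\hat u_{l+1}$ for $1\le l\le L-1$. Then
$$o_l'=\mathbb E\big[(\hat g\cdot\hat B_{l+1}\hat u_{l+1})\,\hat h_l\big]+W_{l+1}^\top\hat u_{l+1}'+O(\varepsilon^2).$$
The expectation is entrywise nonnegative, since its scalar factor is $1+O(w+\varepsilon)$.

The second term vanishes for $l=L-1$. Otherwise $W_{l+1}'=\hat u_{l+1}\check u_l^\top+O(\varepsilon)$. The leading part does not rotate the singular vectors, and the singular-value gap is of order $R$. Hence $\hat u_{l+1}'=O(\varepsilon/R)$, and the second term equals $T_{l+1}^\top\hat u_{l+1}'=O(\nu R^{-2})$.

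Each coordinate of $o_l$ is therefore nondecreasing up to a total error $O(\nu)$. In particular, $o_{l,j}\ge-C\nu$.

**Step 4: balance.** By Steps 1 and 2, the outgoing column of hidden unit $j$ has norm $|o_{l,j}|+O(\nu)$. Its balance (7) is initially $O(\nu|o_{l,j}(t_*)|+\nu^2)$. The perturbation changes the balance at rate $O(|\zeta|)$, hence by $O(\nu^2)$ in total. Step 3 gives $|o_{l,j}(t_*)|\le|o_{l,j}(t)|+C\nu$. It follows that
$$|\operatorname{row}_jW_l|=|o_{l,j}|+O(\nu)=o_{l,j}+O(\nu). \tag{18}$$

**Step 5: incoming weights in middle layers.** Put $\iota_l=\sigma_l\hat u_l$ for $2\le l\le L-1$. Then $|\operatorname{row}_jW_l|=|\iota_{l,j}|+O(\nu)$. The preactivation of unit $j$ at $\theta+\zeta$, divided by $R^{l-1}$, is
$$\iota_{l,j}\big(1+O(\varepsilon)\big)+O(\nu\varepsilon+|\zeta|).$$
On any maximal interval where $\iota_{l,j}<-\nu$, the unit is inactive on all contexts and its row is constant. The row has norm $O(\nu)$ at the start of that interval, including when the start is $t_*$. Hence $\iota_{l,j}\ge-C\nu$ always. With (18), this gives $\iota_l=o_l+O(\nu)$.

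**Step 6: the first layer.** Write row $j$ of $W_1$ as $\omega_0u_0+\omega$, with $\omega\perp u_0$. Since $\hat u_2$ and $u_2$ are unit vectors, $u_2\cdot\hat u_2=1+O(\varepsilon^2)$. Eqs. (8) and (9) then give $\hat B_2\hat u_2=\lambda u+O(e)$ and $\hat B_2T_2=O(\varepsilon\nu)$. Thus
$$(\omega_0u_0+\omega)'=\lambda\frac{o_{1,j}}R\,\mathbb E\big[(D_1)_{jj}(u\cdot\hat g)\,x\big]+O(\nu R^{-2}). \tag{19}$$
Fix $\bar\rho\in(\rho,1)$ and define
$$V=\max\big\{|\omega|-\bar\rho\,\omega_0,\ \ (1-\bar\rho^2)|\omega|,\ \ \nu\big\}.$$

Suppose $o_{1,j}\ge0$. The main term of (19) is a nonnegative combination of contexts. Since $|z|<\bar\rho$, it cannot increase the first entry of $V$.

If the second entry attains the maximum, then $\omega_0\ge\bar\rho|\omega|$ and $|\omega|\ge\nu$. Every preactivation of the unit is then at least $(\bar\rho-\rho)\nu$. All its gates equal $1$, even at $\theta+\zeta$, so
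$$\omega'=\lambda(o_{1,j}/R)F_1+O(\nu R^{-2})=O(\nu R^{-2}).$$

Therefore $V'\le C\nu R^{-2}$ while $o_{1,j}\ge0$. Whenever $o_{1,j}\le0$, Eq. (18) gives $V=O(\nu)$ directly, and the same bound holds at $t_*$. Integrating from the most recent such time shows that $V=O(\nu)$ always. Hence $\omega=O(\nu)$ and $\omega_0\ge-C\nu$. By (18), $W_1=o_1u_0^\top+O(\nu)$.

**Step 7: assembly.** We have obtained
$$W_1=o_1u_0^\top+O(\nu),\qquad W_l=\frac{o_lo_{l-1}^\top}{|o_{l-1}|}+O(\nu)\ \ (1<l<L),\qquad W_L=u\,o_{L-1}^\top+O(\nu).$$
The norms of the $o_l$ agree up to $O(\nu)$, because $|\iota_l|=|o_{l-1}|$. Their negative parts are $O(\nu)$. Normalizing their positive parts produces a point of $\mathcal M$ within $O(\nu)$ of $\theta$. Together with (16) and (17), this closes (13). □

### E.3 Positive initializations

Suppose $\theta(0)$ is positive. As long as every $g$ lies in $K$, the columns of $W_L$ stay in $K$. Descending through Eq. (1) as in Appendix D.2, the entries of $W_{L-1},\dots,W_2$ and of each $W_1x_i$ are nondecreasing. The network is then linear on the data.

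Before $t_*$, Proposition 2 with a small tolerance and Lemma 1(a) place every $g$ in the interior of $K$. Suppose some $g$ first reaches the boundary of $K$ at a later time. Proposition 3 applies up to that time, and (14) and (17) keep $\hat g$ a fixed distance inside $K$. This is a contradiction, so the network remains linear on the data forever.

## F PROOF OF THEOREM 2

Choose $R_1$, $\nu$, and $\delta$ as for Theorem 1, with tolerance $\Delta/2$ and entry distance $\nu/2$. Let $T_0$ bound $t_*$ over all trajectories from $\theta_0$. Constants in this appendix may depend on $\theta_0$ and $a$.

**Noise.** Write $\theta_{j+1}=\theta_j+\eta_j\Xi_j$ and $t_j=\sum_{i<j}\eta_i$. Let $\mathsf E_j$ denote expectation given the past, so that $v_j=\mathsf E_j\Xi_j\in\mathcal V(\theta_j)$. Advantages are bounded, and an all-fallback group gives no update. Hence
$$\mathsf E_j|\Xi_j|^2\le C\max_ip_i(\theta_j)\,|\theta_j|^{2L-2}.$$
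We can choose $C_0$, independent of $\eta$, so that this is at most $C_0/(1+t_j)$ in both of the following situations:

1. $t_j\le T_0+1$ and $|\theta_j|\le2\sqrt LR_1$.
2. At time $t_j$, the iterate is within $\nu^2R^{-L-1}$ of a curve satisfying Proposition 3 with $t_*\le T_0$.

The second case uses Eq. (4). Define the truncated martingale differences
$$M_j=\eta_j(\Xi_j-v_j)\,\mathbf 1\big\{\mathsf E_j|\Xi_j|^2\le C_0/(1+t_j)\big\}.$$
For $\eta\le1$ we have $1+t_j\ge(j+1)\eta_j$. Therefore $\sum_{i\ge j}\mathsf E|M_i|^2\le C\eta(j+1)^{-a}$. Doob's inequality and a union bound over dyadic blocks show that, with probability $1-O(\sqrt\eta)$,
$$\Big|\sum_{i\ge j}M_i\Big|\le\eta^{1/4}(j+1)^{-a/4}\qquad\text{for all }j. \tag{20}$$

**A perturbed trajectory.** On this event, set $\tilde\theta(t_j)=\theta_j+\sum_{i\ge j}M_i$ and interpolate linearly. Until an indicator vanishes, on $[t_j,t_{j+1})$,
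$$\dot{\tilde\theta}=v_j\in\mathcal V(\tilde\theta+\zeta),\qquad\zeta=\theta_j-\tilde\theta,\qquad|\zeta|\le C\eta^{1/4}(j+1)^{-a/4}. \tag{21}$$

**Entry.** Stop $\tilde\theta$ at time $T_0+1$ or at norm $\frac32\sqrt LR_1$. For small $\eta$, no indicator vanishes earlier. As $\eta\to0$, any sequence of these curves satisfying (20) has a subsequence converging to a stopped trajectory from $\theta_0$, by Appendix A.2.

By Appendix D.4, that trajectory comes within $\nu/2$ of a point of $\mathcal M$ of scale $R_1$ before it is stopped. Consequently, for all sufficiently small $\eta$, every curve satisfying (20) meets the entry condition of Proposition 3 by time $T_0$. Until then, the iterates have competence within $\Delta$ of $1/k$.

**All later times.** For as long as Proposition 3 applies to $\tilde\theta$, Eq. (4) and $t_{j+1}\le j+1$ give $R^L\le C\log(j+2)$. For small $\eta$, Eq. (21) then implies $|\zeta|\le\frac12\nu^2R^{-L-1}$, uniformly in $j$. The next indicator also equals one, by the choice of $C_0$. By continuity within steps and induction over steps, Proposition 3 applies forever.

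The logits of $\theta_j$ and $\tilde\theta$ differ by $O(\nu^2)$ throughout step $j$. This gives the competence bound and $p_i(\theta_j)\asymp p_i(\tilde\theta)$. Since $t_j\to\infty$, Eq. (4) yields $p_i(\theta_j)\to0$ and $\sum_j\eta_jp_i(\theta_j)<\infty$. □
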